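# Sharp Noise Dependence in the Algorithmic Stability of Heavy-Tailed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raj, Zhu, Gürbüzbalaban and Şimşekli proved that gradient dynamics with α-stable noise are Wasserstein stable, uniformly in time, on non-convex dissipative losses. Their constant is exponential in a power of the inverse noise scale $1/\sigma$ and contains a factor $d^{(1+\alpha)/2}$. Under weaker assumptions, we obtain an explicit constant of order $\sigma^{-1-\alpha/2}+\sqrt d\,\sigma^{-\alpha}$ for every $\alpha\in(1,2)$. We show that $1+\alpha/2$ is the smallest exponent valid in all dimensions and that $\sqrt d$ is optimal. The same bound holds in discrete time, with no discretization error.

## 1 Introduction

Supervised learning seeks a parameter $\theta\in\mathbb R^d$ with small population risk $\mathbb E_{x\sim\mathcal D}[f(\theta,x)]$. Given an i.i.d. sample $X_n=(x_1,\dots,x_n)\in\mathcal X^n$, one minimizes the empirical risk
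$$\hat F(\theta,X_n)=\frac1n\sum_{i=1}^nf(\theta,x_i),$$
usually by stochastic gradient descent (SGD). The heavy tails observed in SGD [3] have led to the model
$$d\theta_t=-\nabla\hat F(\theta_t,X_n)\,dt+\sigma\,d\mathrm L^\alpha_t,\tag{1}$$
where $\mathrm L^\alpha$ is a rotationally symmetric α-stable process.

Raj et al. [2] studied the stability of (1) for quadratic losses. The main theorem of [1] treats dissipative losses. For $\sigma=1$, it bounds the distance between the invariant laws for two datasets:
$$\mathcal W_1(\mu,\hat\mu)\le(C_1\lambda^{-1}e^\lambda+1)\,e^L\,(2C_0+1)\,K_2\,\rho,\qquad \rho:=\frac1n\sum_{i=1}^n\|x_i-\hat x_i\|.\tag{2}$$
Here $L$ is the smoothness constant, and $C_0$ grows like $d^{(1+\alpha)/2}$. The reduction to $\sigma=1$ used in [1] turns $e^L$ into $e^{L/\sigma^\alpha}$. The contraction constants $C_1,\lambda$ come from Wang [4], whose proof also loses an exponential factor. In discrete time, [1] adds a term of order $\eta^{2/\alpha-1}$, where $\eta$ is the step-size. This term does not vanish as $n\to\infty$.

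Several related bounds have appeared since. Zhu et al. [5] treat noise of finite variance. Dang et al. [6] add momentum, keeping non-explicit constants and a discretization term. Şimşekli et al. [7] prove an $O(1/n)$ total variation bound in discrete time, with a factor $d^{(1+\alpha)/2}$ and non-explicit ergodicity constants. Dupuis and Şimşekli [8] obtain explicit generalization bounds of order $n^{-1/2}$. The time-uniform Rényi bounds of Dupuis et al. [9] assume bounded gradient sensitivity and a fractional Poincaré inequality. To our knowledge, the true size of the constant in (2) was unknown.

Our contributions are the following.

- We replace the constant in (2) by an explicit one, of order $\sigma^{-1-\alpha/2}+\sqrt d\,\sigma^{-\alpha}$ and polynomial in the parameters of the loss. No third derivative is needed (Theorem 1).
- We construct losses whose constant is at least $c\,\sigma^{-1-\alpha/2+9/(d-1)}$ (Theorem 3).
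- We remove the discretization term, and we also cover mini-batches (Theorem 4).

Some ingredients are borrowed. That large jumps speed up mixing is known from metastability theory [11] and from the contraction rates of Huang, Majka and Wang [10]. Conditioning on a subordinator to estimate gradients is due to Zhang [12]. Bounding a response by a variance is the idea of fluctuation–response inequalities [13]. The lower bound uses a Galton board and the harmonic coordinates of homogenization theory [14].

## 2 Notations and Technical Background

**Wasserstein distance.** We use the dual form $\mathcal W_1(\mu,\hat\mu)=\sup|\mu(h)-\hat\mu(h)|$, over 1-Lipschitz $h$. This distance is lower semicontinuous under weak convergence.

**Algorithmic stability.** Write $X_n\cong\hat X_n$ if the datasets differ in at most one element. Let the surrogate loss $\ell$ be $\mathcal L$-Lipschitz in $\theta$, and let $\theta,\hat\theta$ be the outputs of an algorithm on $X_n,\hat X_n$. By [15, Theorem 2.2] and duality,
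$$\Big|\mathbb E\Big[\frac1n\sum_{i=1}^n\ell(\theta,x_i)-\mathbb E_{x\sim\mathcal D}\,\ell(\theta,x)\Big]\Big|\le\mathcal L\sup_{X_n\cong\hat X_n}\mathcal W_1(\mathrm{Law}(\theta),\mathrm{Law}(\hat\theta)).\tag{3}$$

**Stable Lévy processes.** Throughout, $\alpha\in(1,2)$ and $\mathbb Ee^{i\langle u,\mathrm L_t^\alpha\rangle}=e^{-t\|u\|^\alpha}$. The Lévy measure is $\nu(d\xi)=c_{d,\alpha}\|\xi\|^{-d-\alpha}d\xi$. We write $\mathrm L^\alpha_t=W_{S_t}$, where $W$ is a standard Brownian motion and $S$ is an independent subordinator with $\mathbb Ee^{-\lambda S_t}=e^{-t(2\lambda)^{\alpha/2}}$. Jumps of $S$ larger than $2u$ occur at rate $u^{-\alpha/2}/\Gamma(1-\alpha/2)$, and
$$\mathbb ES_t^{-1}=\tfrac12\Gamma(1+\tfrac2\alpha)t^{-2/\alpha}\le t^{-2/\alpha},\qquad \mathbb ES_t^{1/2}=\sqrt{\tfrac2\pi}\,\Gamma(1-\tfrac1\alpha)t^{1/\alpha}\le\frac{2t^{1/\alpha}}{\alpha-1}.\tag{4}$$

## 3 Main Results

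We begin with the continuous-time bound, then show that it is sharp, and end with discrete time. A hat marks the process run on $\hat X_n$.

### 3.1 Assumptions

**Assumption 1.** For all $\theta,\theta'\in\mathbb R^d$ and $x,\hat x\in\mathcal X$,
$$\|\nabla f(\theta,x)-\nabla f(\theta',x)\|\le L\|\theta-\theta'\|,\qquad\|\nabla f(\theta,x)-\nabla f(\theta,\hat x)\|\le K_2\|x-\hat x\|(1+2\|\theta\|).$$

**Assumption 2.** There are $m>0$ and $B,K\ge0$ such that $\|\nabla f(0,x)\|\le B$ and
$$\langle\nabla f(\theta,x)-\nabla f(\theta',x),\theta-\theta'\rangle\ge m\|\theta-\theta'\|^2-K.$$

These are the assumptions of [1] without the bound on third derivatives. (In [1], the last inequality is printed with the sign that belongs to the drift $-\nabla f$.) They imply $m\le L$.

### 3.2 Continuous-Time Dynamics

Define
$$R=\max\Big\{\sqrt{\tfrac{2K}m},\frac{\sigma}{m^{1/\alpha}}\Big\},\quad T=\Gamma(1-\tfrac\alpha2)\frac{R^\alpha}{\sigma^\alpha},\quad Q=\frac{RL^{1/\alpha}}\sigma,\quad M_w=1+\|w\|+\frac Bm+R.$$

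**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\theta_0=\hat\theta_0=w$. There is an absolute constant $C$ such that, with*
$$\Lambda_w=\frac{CQ}{\alpha-1}\Big(M_w\sqrt{T/L}+\sqrt d\,\sigma m^{-1/\alpha}\,T\Big),\tag{5}$$
*we have*
$$\sup_{t\ge0}\mathcal W_1(\mathrm{Law}(\theta_t),\mathrm{Law}(\hat\theta_t))\le\Lambda_wK_2\rho.$$
*The invariant laws exist, are unique, and satisfy $\mathcal W_1(\mu,\hat\mu)\le\Lambda_0K_2\rho$.*

**Generalization bound.** Inequality (3) gives the following consequence.

**Corollary 2.** *If in addition $\mathcal X$ has diameter $D$, the expected generalization error of an $\mathcal L$-Lipschitz surrogate loss is at most $\mathcal LDK_2\Lambda_w/n$ at every $t\in[0,\infty]$.*

**Constants in Theorem 1.** For $K>0$ and $\sigma\to0$,
$$\Lambda_w=O\big(\sigma^{-1-\alpha/2}+\sqrt d\,\sigma^{-\alpha}\big),$$
with an implied constant independent of $d$. For two starting points $w,w'$, the proof also gives
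$$\mathcal W_1(\mathrm{Law}(\theta^w_t),\mathrm{Law}(\theta^{w'}_t))\le CQe^{-ct/T}\|w-w'\|,\tag{6}$$
with absolute constants $c,C>0$. Integrating (6) over time, as in [1], would only give $QT\asymp\sigma^{-1-\alpha}$. A variance argument replaces $T$ by $\sqrt{T/L}$.

### 3.3 Infeasibility of Smaller Exponents

**Theorem 3.** *Let $\alpha\in(1,2)$ and $d\ge4$. There are positive constants $L,K_2,B,m,K,c,\sigma_0$, depending only on $(d,\alpha)$, with the following property. For all $\sigma\le\sigma_0$ and $n\ge1$, there are a loss satisfying Assumptions 1 and 2 and datasets $X_n\cong\hat X_n$ with $\rho>0$ such that*
$$\mathcal W_1(\mu,\hat\mu)\ge c\,\sigma^{-1-\frac\alpha2+\frac9{d-1}}\,\rho.$$

Thus a bound $C\sigma^{-\beta}\rho$ with $\beta<1+\alpha/2$ fails in all large dimensions, even if $C$ depends arbitrarily on $d$, $\alpha$ and the constants in the assumptions. Together, Theorems 1 and 3 show that heavier tails improve worst-case stability when the dimension is large and the noise is small.

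The factors $\sqrt d$ and $1/(\alpha-1)$ are also necessary. Take $f(\theta,x)=x\|\theta\|^2/2$ with $x\in[1,2]$. Then $\mu$ is the law of $\sigma(\alpha\bar x)^{-1/\alpha}\mathrm L_1^\alpha$, where $\bar x$ is the sample mean. Testing with $h=\|\cdot\|$ and using (4) gives $\mathcal W_1(\mu,\hat\mu)\ge c\,\sigma\sqrt d\,\rho/(\alpha-1)$ for $X_n\cong\hat X_n$.

### 3.4 Discrete-Time Dynamics

Let $\Omega_k$ be independent, uniformly drawn batches of size $b$, independent of the noise. Consider
$$\theta_k=\theta_{k-1}-\eta g_k(\theta_{k-1})+\sigma(\mathrm L^\alpha_{k\eta}-\mathrm L^\alpha_{(k-1)\eta}),\qquad g_k=\frac1b\sum_{i\in\Omega_k}\nabla f(\cdot,x_i).$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $0<\eta\le m/L^2$. With full gradients, all conclusions of Theorem 1 hold for this recursion. With any batch size, they hold after replacing $\sqrt{T/L}$ by $T$ in (5).*

In both cases the generalization error is $O(1/n)$, uniformly in the step-size and the number of iterations.

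## 4 Conclusion

The stability constant of heavy-tailed gradient dynamics is polynomial in $1/\sigma$, and the optimal exponent over all dimensions is $1+\alpha/2$.

**Future Directions:** We have not determined the exact exponent in a fixed dimension or for mini-batches. The constant in (5) diverges as $\alpha\to2$. The examples in Theorem 3 have no uniform third-derivative bound, and their data diameter shrinks with $\sigma$. Fixing either quantity might allow a smaller exponent.

## Appendix A. Background on Markov Semigroups

Let $d\theta_t=\mathsf b(\theta_t)dt+d\mathrm L_t^\alpha$ with $\mathsf b$ Lipschitz and $\theta_0=\theta$. Put $P_tg(\theta)=\mathbb Eg(\theta_t)$. For $g$ with a bounded Lipschitz gradient, the generator is
$$\langle\mathsf b,\nabla g\rangle+\int\big(g(\cdot+\xi)-g-\langle\nabla g,\xi\rangle\big)\nu(d\xi).$$
This function is continuous, and Itô's formula extends to such $g$ by mollification. If $\mathsf b\in C^1$ and $g\in C^1_b$, then [12, Theorem 1.1] states that, for every direction $e$,
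$$\nabla_eP_1g(\theta)=\mathbb E[g(\theta_1)Z^\theta],\qquad Z^\theta=\frac1{S_1}\int_0^1\langle\nabla_e\theta_s,dW_{S_s}\rangle.\tag{7}$$

Let $E$ be the continuous inverse of $S$. The *filled-in path* is the unique solution of
$$\Theta_u=\theta+\int_0^u\mathsf b(\Theta_{u'})\,dE_{u'}+W_u.$$
It is continuous, and $\Theta_{S_t}=\theta_t$. Given $S$, it is adapted to $W$.

We also use two classical facts. By the Gaussian Poincaré inequality, an $a$-Lipschitz function of a standard Gaussian vector has variance at most $a^2$. By Harris' inequality, $\mathbb E[UV]\le\mathbb EU\,\mathbb EV$ if $U\ge0$ is an increasing and $V\ge0$ a decreasing function of the same independent variables.

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorems 1 and 4

Constants $c,C$ are absolute here. Mollifying $f$ in $\theta$ preserves $L,m,K$ and changes $B,K_2$ arbitrarily little, so we may assume $f$ is smooth. Fix a number of steps $N$ and a smooth 1-Lipschitz function $h$.

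**Step 1: interpolation.** For $\epsilon\in[0,1]$, consider the chain
$$\theta_k=\Phi_k(\theta_{k-1})+\sqrt{s_k}\,\xi_k,\qquad\Phi_k=\mathrm{id}-\eta\big((1-\epsilon)g_k+\epsilon\hat g_k\big),\qquad\theta_0=w.$$
Here $s_k=\sigma^2(S_{k\eta}-S_{(k-1)\eta})$, and the $\xi_k$ are independent standard Gaussian vectors. Let $\mathbb E_*$ and $\mathrm{Var}_*$ be conditional on all the $s_k$ and all batches.

Put $\gamma=\sqrt{1-\eta m}$. Since $\eta L^2\le m$ and $2K\le mR^2$,
$$\|\Phi_k\theta-\Phi_k\theta'\|^2\le\gamma^2\|\theta-\theta'\|^2+(1-\gamma^2)R^2.\tag{8}$$
The map $t\mapsto(\gamma^2t^2+(1-\gamma^2)R^2)^{1/2}$ is nondecreasing, is $\gamma$-Lipschitz, and fixes $R$. Hence
$$(\|\Phi_k\theta-\Phi_k\theta'\|-R)_+\le\gamma(\|\theta-\theta'\|-R)_+.\tag{9}$$

Define
$$u_k(\theta)=\mathbb E_*[h(\theta_N)\mid\theta_k=\theta],\qquad G_k^2=\mathbb E_*\|\nabla u_k(\theta_k)\|^2,\qquad\Sigma_{l,k}^2=\sum_{l<i\le k}\gamma^{2(k-i)}s_i,$$
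and $\Sigma_k=\Sigma_{0,k}$. By the chain rule,
$$\partial_\epsilon\mathbb E_*h(\theta_N)=\eta\sum_{k=1}^N\mathbb E_*\langle\nabla u_k(\theta_k),(g_k-\hat g_k)(\theta_{k-1})\rangle.$$
Let $\rho_k=b^{-1}\sum_{i\in\Omega_k}\|x_i-\hat x_i\|$, which has mean $\rho$. Cauchy–Schwarz and Lemma 5 give
$$|\partial_\epsilon\mathbb E_*h(\theta_N)|\le4K_2\,\eta\sum_{k=1}^N\rho_kG_k\big(M_w+\sqrt d\,\Sigma_{k-1}\big).\tag{10}$$

**Step 2: a uniform gradient bound.** Set
$$j=\lceil1/(\eta L)\rceil,\quad J=\lceil4T/\eta\rceil,\quad k_i=N-2iJ,\quad\bar s_k=s_{k+1}+\dots+s_{k+j}.$$
Since $\eta\le1/L\le1/m\le T$, we have $\eta j\le2/L$ and $\eta J\le5T$. Also $Q\ge1$, and (4) gives $\mathbb E\bar s_k^{-1}\le Q^2/R^2$.

The sets $I_i=\{k\ge0:k_{i+1}<k+j\le k_i\}$, $i\ge0$, partition $\{0,\dots,N-j\}$. Let $A_i$ be the variables from Lemma 6. For $k\in I_i$, Lemmas 6–8 give
$$\|\nabla u_k\|_\infty\le\bar G_k:=e^2A_i(1+R/\sqrt{\bar s_k}),\qquad\mathbb E\bar G_k\le2e^2Q(2/3)^i.\tag{11}$$
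For $k>N-j$ we have $\|\nabla u_k\|_\infty\le(1+\eta L)^j\le e^2=:\bar G_k$. In both cases $\bar G_k$ depends only on $s_{k+1},\dots,s_N$. Summing,
$$\eta\sum_k\mathbb E\bar G_k\le CQT.\tag{12}$$

**Step 3: an averaged gradient bound.** Under $\mathbb E_*$, the sequence $u_k(\theta_k)$ is a martingale, so $V_k=\mathrm{Var}_*u_k(\theta_k)$ is nondecreasing. Lemma 8 gives $\bar s_kG_k^2\le e^4(V_{k+j}-V_k)$. In a sum over $k\in I_i$, each increment of $V$ appears at most $j$ times. By Lemma 7,
$$\sum_{k\in I_i}\bar s_kG_k^2\le e^4jV_{k_i}\le e^4jA_i^2(R+\Sigma_{k_i})^2.$$
Cauchy–Schwarz then yields
$$\sum_{k\in I_i}G_k\le e^2\sqrt j\,A_i\,(R+\Sigma_{k_i})\Big(\sum_{k\in I_i}\bar s_k^{-1}\Big)^{1/2}.$$
The variable $A_i$ is independent of the last two factors. One of these increases in $(s_k)$ and the other decreases. By Harris' inequality, Jensen's inequality and Lemma 5, the expectation is at most $C(2/3)^iQ\sqrt{jJ}/(\alpha-1)$. Summing over $i$ and adding the last $j$ indices,
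$$\eta\sum_k\mathbb EG_k\le\frac{CQ\sqrt{T/L}}{\alpha-1}.\tag{13}$$

**Step 4: conclusion.** The variables $\rho_k$, $\bar G_k$ and $\Sigma_{k-1}$ are independent. By (12) and Lemma 5, the part of (10) containing $\Sigma_{k-1}$ has expectation at most
$$CK_2\rho\,QT\sqrt d\,\sigma m^{-1/\alpha}/(\alpha-1).$$
For the part containing $M_w$, use (13) with full gradients, where $\rho_k=\rho$, and use (12) otherwise. Integrating over $\epsilon$ and taking the supremum over $h$ proves the finite-time bounds of Theorem 4. The case $k=0$ of Step 2 proves (6) for the recursion, with $t=N\eta$.

Now take $\eta=t/N\to0$. The drift is Lipschitz and the noise is càdlàg, so the full-gradient recursion converges pathwise to (1). By lower semicontinuity and Fatou's lemma, the stability bound, (6) and the first-moment bound from Lemma 5 pass to the limit.

In both settings, (6) makes the transition kernel at large times a strict $\mathcal W_1$-contraction on laws with a first moment. Hence there is an invariant law that attracts every starting point, and it is therefore unique. Taking $w=0$ and letting time tend to infinity completes the proof. ∎

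### B.2 Proof of Theorem 3

The example is a Galton board folded into a bounded region. A clock variable $z$ runs down a long tube and repeatedly turns the wells of a periodic potential in $y$ into peaks. Each fall from a peak amplifies a small bias.

Here $c,C$ depend only on $(d,\alpha)$. We work with unit noise until Step 4.

**Step 1: the tube.** Put $k=d-1$ and $\theta=(y,z)\in\mathbb R\times\mathbb R^k$. For a large integer $N$, set
$$r=N^{2k/\alpha},\quad v=rN^{-k}=r^{1-\alpha/2},\quad t_*=r^\alpha/N,\quad\delta=N^{2-k},\quad\tau=(\log r)^2.$$
Then $v$ is a positive power of $N$, and
$$vt_*=rN^{k-1},\qquad v^2t_*=r^2/N,\qquad\delta vt_*=rN.\tag{14}$$
Asymptotic notation refers to $N\to\infty$ and is uniform in the starting point.

Take a Hamiltonian path of the grid $\{1,\dots,N\}^k$ and round its corners in a fixed smooth way. Dilate it by a sufficiently large constant times $r$, and parametrize it by arclength starting from $-7r$. Let $q(z)$ be the distance from $z$ to this curve, and $p(z)$ the parameter of the nearest point. For $1\le s\le6$, define
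$$\mathcal T_s=\{z:\ q\le sr,\ -sr\le p\le srN^k\}.$$
On $\mathcal T_6$ the functions $p$ and $q^2$ are smooth, and
$$\langle\nabla p,\nabla q^2\rangle=0,\quad\|\nabla q^2\|=2q,\quad0.9\le\|\nabla p\|^2\le1.1,\quad\|\nabla^lp\|+r^{-1}\|\nabla^lq^2\|\le Cr^{1-l}\ \ (1\le l\le3).$$

The set $[-10r,10r]\times\mathcal T_6$ lies in a centered ball of radius $C'Nr$, with $C'=C'(d)$. Given a small $\sigma$, take the largest $N$ with $C'Nr\le1/\sigma$. Then $1/\sigma\asymp Nr$.

**Step 2: the potentials.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to 1 on $\mathcal T_4$ and supported in $\mathcal T_5$, with $\|\nabla^l\chi\|\le Cr^{-l}$ for $l\le3$. Choose a smooth $a:\mathbb R\to[-1,1]$ with $|a'|\le0.1$ and $|a''|+|a'''|\le C$, such that
$$a=(-1)^i\quad\text{on }[i\tau-1,(i+1)\tau-30],\qquad i\in\mathbb Z.$$
Define
$$F_0(y,z)=\chi(z)\big[\tfrac12q^2-vp+v^2a(p/v)\cos(y/v)\big].$$
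Since $|vp|\le Cr^2$ on $\mathcal T_6$, we have everywhere
$$\|\nabla F_0\|\le Cr,\quad\|\nabla^2F_0\|+\|\nabla^3F_0\|\le C,\quad|\partial_yF_0|\le\min\{v,\mathrm{dist}(y,\pi v\mathbb Z)\}.\tag{15}$$
On $\mathbb R\times\mathcal T_4$, the flow of $-\nabla F_0$ satisfies
$$\dot y=v\,a(p/v)\sin(y/v),\qquad\tfrac d{dt}q^2=-2q^2,\qquad0.81v\le\dot p\le1.21v.\tag{16}$$

Let $\Psi$ be the function from Lemma 9, and let $G(s)=\sqrt{r^2+s^2}$. Set
$$F_\pm=F_0+\frac\delta vG(\Psi\mp2r)+\frac12(\|\theta\|-1/\sigma)_+^2.$$
By (15) and Lemma 9, the gradients $\nabla F_\pm$ are $C$-Lipschitz, and
$$\|\nabla F_\pm(\theta)-\theta\|\le C/\sigma,\qquad\|\nabla F_+-\nabla F_-\|\le C\delta.\tag{17}$$
In particular, Assumption 2 holds with $m=1/2$, $K=C/\sigma^2$ and $B=C/\sigma$. The invariant laws $\mu_\pm$ are mirror images under $y\mapsto-y$.

**Step 3: separation of the invariant laws.** Put
$$\mathcal B=[-4r,4r]\times\mathcal T_2,\qquad H=e^{-\max(p,0)/(30vt_*)}\mathbf 1_{\mathcal B}.$$
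Multiplying $H$ by a cutoff, we obtain a $(C/r)$-Lipschitz function $h_+$ with $0\le h_+\le H$. It equals $H$ on $[r,3r]\times\mathcal T_1$ and vanishes for $y\le0$. Its mirror image $h_-$ satisfies $h_++h_-\le H$.

Let $P_t$ be the semigroup for $F_+$. We claim that
$$P_th_+\ge\tfrac34H-e^{-N/60}\quad\text{on }\mathbb R^d,\qquad t\in[t_*,2t_*].\tag{18}$$
At points of $\mathcal B$ with $p\le rN^k/2$, Lemma 12 gives $P_th_+\ge(1-o(1))e^{-1/10}H$. At all other points $H\le e^{-N/60}$. This proves (18). By invariance,
$$\mu_+(h_+-h_-)\ge2\mu_+(h_+)-\mu_+(H)\ge\tfrac12\mu_+(H)-2e^{-N/60}.\tag{19}$$

It remains to bound $\mu_+(H)$ from below. By the first-moment bound, a centered ball of radius $CNr$ has $\mu_+$-mass at least $3/4$. The set
$$\mathcal A=\{|y|\le r,\ q\le r,\ 0\le p\le vt_*\}$$
has volume at least $cr^{k+1}N^{k-1}$. From that ball, jumps into $\mathcal A$ therefore occur at rate at least $\nu_0=cN^{-2-\alpha}r^{-\alpha}$.

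Let $\pi_0$ be the probability that the stationary process visits $\mathcal A$ by time $t_*$. The compensation formula, stopped at the first visit, gives $\pi_0\ge\nu_0t_*(3/4-\pi_0)$. Hence $\pi_0\ge cN^{-5}$. The strong Markov property at that visit and (18) give
$$\mu_+(H)\ge\mathbb E_{\mu_+}h_+(\theta_{2t_*})\ge\pi_0/2.$$
By (19) and symmetry, $\mathcal W_1(\mu_+,\mu_-)\ge crN^{-5}$.

**Step 4: rescaling.** Take $\mathcal X=\{0,\sigma\delta\}$, with
$$f(\theta,0)=\sigma^2F_-(\theta/\sigma),\qquad f(\theta,\sigma\delta)=\sigma^2F_+(\theta/\sigma).$$
By (17), both assumptions hold with constants depending only on $(d,\alpha)$. For the two constant datasets, the invariant laws of (1) are $\mu_\pm$ dilated by $\sigma$.

Pass from one constant dataset to the other by changing one element at a time. Each change has $\rho=\sigma\delta/n$. By the triangle inequality, one of these $n$ pairs satisfies
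$$\frac{\mathcal W_1(\mu,\hat\mu)}\rho\ge\frac{crN^{-5}}\delta=c\,r^{1+\alpha/2}N^{-7}\ge c\,\sigma^{-1-\alpha/2}N^{-9}.$$
Since $N^k\le r\le1/\sigma$, the theorem follows. ∎

## Appendix C. Technical Lemmas

### C.1 Lemmas for the upper bounds

We use the notation of Appendix B.1.

**Lemma 5.** *For every $k$,*
$$(\mathbb E_*\|\theta_k\|^2)^{1/2}\le\|w\|+\frac{2B}m+2R+\sqrt d\,\Sigma_k,\qquad\mathbb E\Sigma_k\le\frac{4\sigma m^{-1/\alpha}}{\alpha-1}\le\frac{4R}{\alpha-1}.$$

*Proof.* Let $\bar\theta_k$ be the noiseless chain started at $w$. Iterating (8) gives $\mathbb E_*\|\theta_k-\bar\theta_k\|^2\le R^2+d\Sigma_k^2$. Taking $\theta'=0$ in (9) gives
$$(\|\bar\theta_k\|-R)_+\le\gamma(\|\bar\theta_{k-1}\|-R)_++\eta B.$$
Thus $\|\bar\theta_k\|\le\|w\|+R+2B/m$, which proves the first bound. Next, $\Sigma_k^2$ has the law of $\sigma^2S_t$ with $t=\eta\sum_{0\le i<k}\gamma^{\alpha i}\le2/m$. Apply (4). ∎

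Say that a function $u$ has *type* $(a,c)$ if
$$|u(\theta)-u(\theta')|\le a(\|\theta-\theta'\|-R)_++cR\quad\text{for all }\theta,\theta'.$$
We use the following decomposition twice. If $|u(\theta)-u(\theta')|\le a\|\theta-\theta'\|+cR$, then $u$ is the sum of an $a$-Lipschitz function and a function with values in $[0,cR]$. The first summand is $\inf_{\theta'}\{u(\theta')+a\|\theta-\theta'\|\}$.

**Lemma 6.** *For each $i$ with $k_i\ge0$, there is a variable $A_i$, depending only on $(s_k)_{k>k_i}$, such that $\mathbb EA_i\le(2/3)^i$ and every $u_k$ with $k\le k_i$ has type $(A_i,A_i)$.*

*Proof.* The function $u_N=h$ has type $(1,1)$. We obtain $u_{k-1}$ by convolving $u_k$ with $\mathcal N(0,s_kI)$ and composing with $\Phi_k$. Convolution preserves types. By (9), composition changes type $(a,c)$ to $(\gamma a,c)$.

Call block $i$ good if $s_k\ge2R^2$ for some $k\in(k_{i+1},k_i-J]$. Jumps of $\sigma^2S$ of this size have rate $1/T$. The blocks are therefore good independently, each with probability at least $1-e^{-4}$.

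Suppose that $u_{k_i}$ has type $(A,A)$ and that $k$ is as above. Since $\gamma^J\le e^{-2}<1/6$, the function $u_k$ has type $(A/6,A)$. By the decomposition, its convolution with $\mathcal N(0,s_kI)$ has Lipschitz constant at most
$$A/6+AR/\sqrt{2\pi s_k}\le A/2.$$
So $u_{k_{i+1}}$ has type $(A/2,A/2)$. Take $A_i=2^{-l}$, where $l$ is the number of good blocks among $0,\dots,i-1$. ∎

**Lemma 7.** *If $u$ has type $(A,A)$ and $l\le k$, then $\mathrm{Var}_*(u(\theta_k)\mid\theta_l=\theta)\le A^2(R+\Sigma_{l,k})^2$.*

*Proof.* Run the chain from $\theta$ with two inputs $\xi=(\xi_{l+1},\dots,\xi_k)$ and $\xi'$. By (9) and Cauchy–Schwarz,
$$(\|\theta_k-\theta_k'\|-R)_+\le\sum_{l<i\le k}\gamma^{k-i}\sqrt{s_i}\,\|\xi_i-\xi_i'\|\le\Sigma_{l,k}\|\xi-\xi'\|.$$
As a function of $\xi$, therefore, $u(\theta_k)$ is an $A\Sigma_{l,k}$-Lipschitz function plus a function with values in $[0,AR]$. Apply the Gaussian Poincaré inequality to the first summand. ∎

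The next lemma is a discrete form of Zhang's estimate [12].

**Lemma 8.** *For $k\le N-j$,*
$$\|\nabla u_k(\theta)\|^2\le e^4\,\bar s_k^{-1}\,\mathrm{Var}_*(u_{k+j}(\theta_{k+j})\mid\theta_k=\theta).$$

*Proof.* Start the chain at $\theta_k=\theta$ and fix a unit vector $\omega$. Put $U=u_{k+j}(\theta_{k+j})$ and $\omega_i=\nabla_\omega\theta_i$ for $k<i\le k+j$. Then $\omega_i$ depends only on $\xi_{k+1},\dots,\xi_{i-1}$, and $\|\omega_i\|\le(1+\eta L)^j\le e^2$.

The variable $U$ depends on $\theta$ and $\xi_i$ only through $\theta_i$. Hence $\nabla_\omega U=s_i^{-1/2}\langle\omega_i,\nabla_{\xi_i}U\rangle$. Integrate by parts in $\xi_i$ and average over $i$ with weights $s_i/\bar s_k$. This gives
$$\nabla_\omega u_k(\theta)=\mathbb E_*[UZ],\qquad Z=\bar s_k^{-1}\sum_i\sqrt{s_i}\,\langle\omega_i,\xi_i\rangle.$$
The summands are martingale differences, so $\mathbb E_*Z=0$ and $\mathbb E_*Z^2\le e^4/\bar s_k$. Cauchy–Schwarz finishes the proof. ∎

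### C.2 Lemmas for the lower bound

We use the notation of Appendix B.2. The $y$-coordinate of the filled-in path is denoted by $\Theta^y$.

**Lemma 9.** *For the dynamics with potential $F_0$, let $\kappa$ be the first time that $\Theta^y\in\pi v\mathbb Z$, and set $\Psi(\theta)=\mathbb E\Theta^y_\kappa$. Then $\Psi$ is odd in $y$, the generator annihilates $\Psi$, and*
$$|\Psi-y|\le\pi v,\qquad\|\nabla\Psi\|\le Cv,\qquad\mathrm{Lip}(\nabla\Psi)\le Cv.$$

*Proof.* By (15), an increment of the $y$-noise larger than $5v$ during a unit of time forces a crossing of $\pi v\mathbb Z$. So $\kappa<\infty$ almost surely. The first bound follows from continuity of $\Theta$.

The potential is invariant under reflection of $y$ about every point of $\pi v\mathbb Z$. In particular, $\Psi$ is odd. Condition on $S$ and reflect the first coordinate of $W$ after time $\kappa$. This preserves the law of $\Theta$ and reflects $\Theta^y$ about $\Theta^y_\kappa$. Since $y_t$ is integrable,
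$$P_ty=\mathbb E\Theta^y_{\kappa\wedge S_t}\longrightarrow\Psi,\qquad|P_ty-y|\le\pi v.$$
Dominated convergence gives $P_t\Psi=\Psi$.

Write $\Psi=P_1y+P_1g$ with $g=\Psi-y$. By (15), the stochastic flow has first and second derivatives bounded by $C$ up to time 1. Hence $\nabla P_1y$ is bounded by $C$ and is $C$-Lipschitz. For unit directions, the Itô isometry given $S$ and (4) also show that
$$\mathbb E|Z^\theta|\le C,\qquad\mathbb E|Z^\theta-Z^{\theta'}|\le C\|\theta-\theta'\|.$$
By (7), the kernel $P_1$ is $C$-Lipschitz in total variation, so $\mathrm{Lip}(g)\le Cv$. Applying (7) again, to mollifications of $g$, gives $\mathrm{Lip}(\nabla P_1g)\le C(\|g\|_\infty+\mathrm{Lip}(g))\le Cv$. Finally, differentiate $P_t\Psi=\Psi$ at $t=0$. ∎

**Lemma 10.** *Consider the dynamics with potential $F_0$ or $F_+$, and let $\bar\theta$ be the noiseless solution from the same starting point. If $D$ is large, $t\in[1,2]$ and $\|\theta^*-\bar\theta_t\|\le D$, then $\mathbb P(\|\theta_t-\theta^*\|\le1/D)\ge D^{-C}$.*

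*Proof.* Put $s=D^{-3}$. Let $\theta'$ be obtained by following the noiseless flow from $\theta_{t-s}$ for time $s$. With probability at least $1/2$, the noise is bounded by a constant up to time $t-s$. Gronwall's inequality then gives $\|\theta^*-\theta'\|\le2D$.

During $(t-s,t]$, require the following:

- there is exactly one jump of norm larger than $1/(8D)$;
- this jump lies within $1/(4D)$ of $\theta^*-\theta'$;
- the rest of the noise increment stays within $1/(4D)$ of zero.

The expected number of jumps larger than $1/(8D)$ is $CsD^\alpha\to0$. The admissible jumps have $\nu$-measure at least $cD^{-2d-\alpha}$. The rest of the noise is an independent martingale with variance $CsD^{\alpha-2}\ll D^{-2}$. So the requirements hold with conditional probability at least $csD^{-2d-\alpha}$. They imply $\|\theta_t-\theta^*\|\le1/(2D)+CsD\le1/D$. ∎

Let $\mathcal U=[-9r,9r]\times\mathcal T_3$.

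**Lemma 11.** *For the dynamics with potential $F_+$ started in $\mathcal U$,*
$$\mathbb E\int_0^{4\tau}\|\nabla\Psi(\theta_t)\|^2dt\ge v^2\tau^{-C}.$$

*Proof.* Write $\varphi=p/v$ and $\Pi_i=\pi v(i+2\mathbb Z)$. When $a=(-1)^i$, the peaks of the periodic potential are at $\Pi_i$ and its wells are at $\Pi_{i+1}$. Parts (a) and (b) below apply to both $F_0$ and $F_+$, started within distance $r/2$ of $\mathcal U$.

*(a) Quiet noise.* Call the noise quiet up to time $t$ if $\|W_u\|\le\tau$ for all $u\le S_t$. By scaling and $\alpha>1$, it is quiet up to time $3\tau$ with probability $1-o(1)$.

While the noise is quiet, $\tilde\theta=\theta-\mathrm L^\alpha$ solves $\dot{\tilde\theta}=-\nabla F_0(\tilde\theta)+O(\tau)$. By (16), up to time $3\tau$ the coordinates $y$ and $p$ change by $o(r)$, and $q$ increases by at most $o(r)$. The process thus stays in $[-10r,10r]\times\mathcal T_4$, and for $s\le t$,
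$$0.8(t-s)-o(1)\le\varphi_t-\varphi_s\le1.25(t-s)+o(1).$$

*(b) Falling into a well.* Suppose that the noise is quiet, that $a(\varphi)=(-1)^i$ on $[t_1,t_2]$ with $t_2-t_1\ge6\log v$, and that $\mathrm{dist}(y_{t_1},\Pi_i)\ge10\tau$. Let $\tilde y$ be $y$ minus its noise increment since $t_1$. Then
$$|\dot{\tilde y}-(-1)^iv\sin(\tilde y/v)|\le3\tau.$$
Whenever $\Delta=\mathrm{dist}(\tilde y,\pi v\mathbb Z)\ge10\tau$, the point $\tilde y$ moves toward the nearest well at speed at least $2\Delta/\pi-3\tau\ge\Delta/3$. Hence $\Theta^y$ avoids $\Pi_i$ on $[S_{t_1},S_{t_2}]$, and $y_{t_2}$ is within $12\tau$ of that well.

*(c) Reaching a peak.* Call a state *ready* if, for some $i$, it has $\varphi\in[i\tau,i\tau+1]$ and $\mathrm{dist}(y,\Pi_i)\le C''\tau$. Here $C''$ is a large constant. We show that quiet noise leads to a ready state by time $3\tau$.

Let $i$ be the least integer with $i\tau\ge\varphi_0$, and wait until $\varphi\ge i\tau$. If $y$ is then within $10\tau$ of $\Pi_i$, the state is ready. Otherwise, by (b), $y$ is within $12\tau$ of $\Pi_{i+1}$ when $\varphi$ first reaches $(i+1)\tau-31$. At most 40 time units later, $\varphi$ reaches $(i+1)\tau$. By (15) and Gronwall's inequality, the state is then ready.

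*(d) The slope of $\Psi$ near a peak.* Let $z$ be within $o(r)$ of $\mathcal T_3$ with $\varphi(z)\in[i\tau,i\tau+4]$, and let $y_0\in\Pi_i$. Start the $F_0$-dynamics, which is periodic in $y$, at $(y_0+10\tau,z)$. By (b), with probability $1-o(1)$, it is within $12\tau$ of $y_0+\pi v$ at time $6\log v$, and $\Theta^y$ has not touched $y_0$.

One unit of time later, $y>y_0+\pi v$ with probability at least $\tau^{-C}$, by Lemma 10. During that unit, the increments of $W$ exceed $\sqrt v$ with probability at most $Cv^{-1/2}$, by Markov's inequality and (4). If they do not, (15) keeps $\Theta^y$ within $C\sqrt v$ of $y_0+\pi v$.

So $\Theta^y$ reaches $y_0+\pi v$ before $y_0$ with probability at least $\tau^{-C}$. By the definition of $\Psi$,
$$\Psi(y_0+10\tau,z)-\Psi(y_0,z)\ge v\tau^{-C}.$$
By the mean value theorem and Lemma 9, after increasing $C$, we have $\|\nabla\Psi\|\ge v\tau^{-C}$ on a ball of radius $\tau^{-C}$ centered within $10\tau$ of $(y_0,z)$.

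*(e) Conclusion.* Start from the ready state reached in (c). For $t\in[1,2]$, the noiseless solution $(\bar y_t,\bar z_t)$ has $\varphi\in[i\tau,i\tau+4]$ and $\mathrm{dist}(\bar y_t,\Pi_i)\le C\tau$. Apply (d) with $z=\bar z_t$, and then Lemma 10 with $D$ a power of $\tau$. This gives $\mathbb E\|\nabla\Psi(\theta_t)\|^2\ge v^2\tau^{-C}$. The lemma follows from (c) and the strong Markov property. ∎

**Lemma 12.** *Start the dynamics with potential $F_+$ in $\mathcal B$. With probability $1-o(1)$, for all $t\in[t_*,2t_*]$,*
$$q_t\le r,\qquad|y_t-2r|\le r,\qquad vt_*/2\le p_t-p_0\le3vt_*.$$

*Proof.* With probability $1-O(1/N)$, no jump of norm larger than $r$ occurs by time $2t_*$. On this event the process agrees with the one from which such jumps are deleted. Apply Itô's formula to the latter, for the functions $p$, $q^2/r$ and $\Psi$, up to and including the earlier of $2t_*$ and the exit time from $\mathcal U$.

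We have
$$\int_{\|\xi\|\le r}\|\xi\|^2\nu(d\xi)\le Cv^2,\qquad|\Psi(\theta+\xi)-\Psi(\theta)|\le Cv\min\{1,\|\xi\|\}+\|\xi\|.$$
So each of the three martingale terms has variance at most $Cv^2t_*=Cr^2/N$.

For $p$ and $q^2/r$, the jump part of the generator is $O(v^2/r)$. For $\Psi$, the $F_0$-generator vanishes, and deleting the large jumps changes it by $O(r^{1-\alpha})$. Each of these terms integrates to $O(r/N)$.

Put $Y_t=\Psi(\theta_t)-2r$ and $\beta_t=(\delta/v)\|\nabla\Psi(\theta_t)\|^2$. By (16) and Doob's inequality, with probability $1-o(1)$,
$$0.8vt-o(r)\le p_t-p_0\le1.25vt+o(r),\qquad q_t^2\le e^{-2t}q_0^2+o(r^2),$$
$$Y_t=Y_0-\int_0^tG'(Y_s)\beta_s\,ds+\mathcal E_t,\qquad\sup_t|\mathcal E_t|=o(r).$$
Whenever $|Y_t-\mathcal E_t|\ge r/2$, this quantity decreases at rate at least $\beta_t/5$. In particular $|Y_t|\le6r+o(r)$, so $|y_t|\le8r+o(r)$. These bounds keep the stopped process in the interior of $\mathcal U$. Hence no exit occurs by time $2t_*$, and the claims about $p$ and $q$ follow.

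Finally, for the original process, consider
$$X_i=v^{-2}\int_{4\tau i}^{4\tau(i+1)}\|\nabla\Psi(\theta_t)\|^2dt\le C\tau,\qquad0\le i<n_0:=\lfloor t_*/(4\tau)\rfloor.$$
By Lemma 11, the conditional mean of $X_i$ given the past is at least $\tau^{-C}$ whenever $\theta_{4\tau i}\in\mathcal U$. The sum of the conditionally centered variables has $L^2$-norm $O(\tau\sqrt{n_0})=o(n_0\tau^{-C})$. By Chebyshev's inequality and (14), with probability $1-o(1)$,
$$\int_0^{t_*}\beta_t\,dt\ge\delta vt_*\tau^{-C}=rN\tau^{-C}\gg r.$$
Thus $|Y_t-\mathcal E_t|$ falls to $r/2$ by time $t_*$ and does not exceed $r/2$ afterwards. Since $|\Psi-y|\le\pi v=o(r)$, we obtain $|y_t-2r|\le r$ on $[t_*,2t_*]$. ∎
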